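\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fa}{\mathfrak a}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Identification from integral conditions]{Kawahara equation with overdetermination conditions: Identification and control with rough inputs}
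\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider spatially smooth solutions of the Kawahara equation on a half-line or on the line, with a source $f(t)g(x)$. One integral overdetermination condition is known to determine $f$ when all the other data are given and are small. We prove that two such conditions determine $f$, up to a constant factor, without knowledge of $g$, of the coefficients, or of the initial and boundary data. Here $f$ must be nowhere smooth, $g$ smooth, and the weights must be test functions satisfying an explicit nondegeneracy condition. For Baire generic $f\in L^p$, the two conditions also determine $g$, the coefficients and the whole solution, up to a translation. If such an $f$ is known, one condition suffices. The time may be arbitrarily short and the data arbitrarily large. We also prove a dual result on the right half-line, for exponentially decaying data: for every nonzero test function $g$, the equation linearized along a generic control is approximately controllable.
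\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
Long capillary--gravity waves of small amplitude, with Bond number close to $\frac13$, are described by the fifth order equation of Kawahara \cite{Ka}. We study this equation with a source of fixed shape and variable strength,
\begin{equation}\label{K}
u_t+\alpha u_x+\beta u_{xxx}-u_{xxxxx}+uu_x=f(t)g(x)\quad\text{in }(0,T)\times\Omega .
\end{equation}
Here $\Omega$ is one of the open intervals $\R^+$, $\R^-$, $\R$, and all functions are real valued. We call $f$ the \emph{input} and $g$ the \emph{profile}. An \emph{integral overdetermination condition} prescribes the signal recorded by a sensor with weight $\omega$:
\begin{equation}\label{over}
\int_\Omega u(t,x)\omega(x)\,dx=\varphi(t),\qquad t\in(0,T).
\end{equation}

\subsection{Framework of the problems}
Capistrano-Filho, de Sousa and Gallego \cite{CSG} proved the following. Suppose that $\alpha,\beta,g,\omega$ and the initial and boundary data are given, with $\int g\omega\neq0$. If these initial and boundary data and $\varphi'$ are small, and $\varphi(0)$ is compatible with them, then exactly one input produces \eqref{over}.

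So one condition determines the input once everything else is known. The same theorem shows that one condition cannot determine more, because a small signal $\varphi$ is compatible with any admissible profile. It also implies that one weighted mass $\int u(T)\omega$ of the final state can be prescribed, and \cite{CSG} asks whether a scalar input can control the final state itself. This suggests three questions.

\medskip
\noindent\textbf{Problem $\mathcal A$:} Can finitely many conditions \eqref{over} determine both factors of the source, and the solution, when the coefficients and the initial and boundary data are unknown?

\medskip
\noindent\textbf{Problem $\mathcal B$:} If the input is known, does one condition determine the solution?

\medskip
\noindent\textbf{Problem $\mathcal C$:} For an arbitrary localized profile, in how many directions can the input move the final state?
\medskip

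We answer these questions for inputs that are irregular in time.

\subsection{Main results}
By a \emph{system} we mean a tuple $(\alpha,\beta,f,g,u)$ with
\[
\alpha,\beta\in\R,\quad f\in L^1(0,T),\quad g\in C^\infty(\Omega)\cap L^2(\Omega),\quad u\in C((0,T);C^\infty(\Omega)),
\]
such that $u(t)\in L^2(\Omega)$ for every $t$ and \eqref{K} holds in the sense of distributions. No initial or boundary condition is imposed. Smoothness is required only in $x$ and only in the interior. On $\R^+$, with $g\in C_c^\infty$, it follows from exponential decay (Lemma \ref{smooth}).

Two systems, indexed by $j=1,2$, \emph{agree up to the translation $a\in\R$} if $\alpha_1=\alpha_2$, $\beta_1=\beta_2$, $f_1=f_2$ and
\[
g_1(x)=g_2(x+a),\qquad u_1(t,x)=u_2(t,x+a)
\]
for all $t\in(0,T)$ and all $x\in\Omega_a:=\Omega\cap(\Omega-a)$.

An input is \emph{nowhere smooth} if there is no open interval on which it agrees almost everywhere with a $C^\infty$ function. Definition \ref{defG} singles out a set $\cG$ of nowhere smooth inputs, depending only on $T$. By Proposition \ref{generic}, $\cG$ contains a dense $G_\delta$ subset of $L^p(0,T)$ for each $1\le p<\infty$. It also contains the generic on--off signal $f:(0,T)\to\{0,1\}$.

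Our main result concerns Problem $\mathcal A$.

\begin{theorem}\label{main1}
Let $T>0$. Consider two systems and weights $\omega_j,\wt\omega_j\in C_c^\infty(\Omega)$ such that, for all $t\in(0,T)$,
\begin{equation}\label{two}
\int_\Omega u_1\omega_1\,dx=\int_\Omega u_2\omega_2\,dx,\qquad
\int_\Omega u_1\wt\omega_1\,dx=\int_\Omega u_2\wt\omega_2\,dx .
\end{equation}
Assume that
\begin{equation}\label{H1}
\int_\Omega g_1\omega_1\,dx=\int_\Omega g_2\omega_2\,dx\neq0
\end{equation}
and that, for some integer $m\ge0$, the function $\Theta=g_1^3(g_1')^mg_1''$ satisfies
\begin{equation}\label{H2}
\det\begin{pmatrix}\int g_1\omega_1&\int g_1\wt\omega_1\\[3pt]\int\Theta\,\omega_1'&\int\Theta\,\wt\omega_1'\end{pmatrix}\neq0 .
\end{equation}
\begin{itemize}
\item[(i)] If $f_1$ is nowhere smooth, then $f_1=f_2$.
\item[(ii)] If in addition $f_1\in\cG$, or if in addition $g_1$ and $g_2$ are real analytic, then the two systems agree up to a translation.
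\end{itemize}
\end{theorem}

The equality in \eqref{H1} only fixes the constant that can be moved from $f_2$ to $g_2$, and the nonvanishing is the hypothesis of \cite{CSG}. Condition \eqref{H2} concerns only the first system. No irregularity is assumed of the competing input $f_2$.

The second result answers Problem $\mathcal B$.

\begin{theorem}\label{main2}
Let $T>0$. Consider two systems with the same input $f$, and weights $\omega_j\in C_c^\infty(\Omega)$ such that $g_1''\omega_1'\not\equiv0$ and
\[
\int_\Omega u_1\omega_1\,dx=\int_\Omega u_2\omega_2\,dx\qquad\text{for all }t\in(0,T).
\]
Assume either that $f\in\cG$, or that $f$ is nowhere smooth and $g_1,g_2$ are real analytic. Then the systems agree up to a translation $a$. Moreover $g_1''\omega_1'=(g_2''\omega_2')(\cdot+a)$ on $\R$, both sides being extended by zero. If $g_1=g_2$, then $a=0$.
\end{theorem}

The translation appears because even the sensors are allowed to be unknown. Call $\omega\in C_c^\infty(\Omega)$ a \emph{bump} if its support is an interval and $\omega$ is real analytic in the interior of that interval. The standard mollifier is an example.

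\begin{corollary}\label{cor}
In Theorem \ref{main1}(ii), suppose that $\omega_1=\omega_2$ and $\wt\omega_1=\wt\omega_2$ are bumps. Then the two systems are identical. In particular they have the same initial and boundary values, whenever these are defined. The same holds in Theorem \ref{main2} if $\omega_1=\omega_2$ is a bump.
\end{corollary}

For Problem $\mathcal C$ we take $\Omega=\R^+$ and, as in the exact control problem of \cite{CSG},
\begin{equation}\label{BC}
u(t,0)=u_x(t,0)=0,\qquad u(0,x)=u_0(x).
\end{equation}

\begin{theorem}\label{main3}
Let $T>0$, $1\le p<\infty$ and $g\in C_c^\infty(\R^+)\setminus\{0\}$. Let $e^{\varepsilon x}u_0\in L^2(\R^+)$ for some $\varepsilon>0$. Define $\mathcal S:L^p(0,T)\to L^2(\R^+)$ by $\mathcal S(f)=u(T)$, where $u$ solves \eqref{K}, \eqref{BC}. Then $d\mathcal S(f)$ has dense range for every $f\in\cG\cap L^p(0,T)$.

Consequently, for any linearly independent $\omega_1,\dots,\omega_n\in L^2(\R^+)$, the map
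\[
f\longmapsto\Big(\int_{\R^+}u(T)\omega_1\,dx,\ \dots,\ \int_{\R^+}u(T)\omega_n\,dx\Big)
\]
is a submersion on an open dense subset of $L^p(0,T)$. For $f$ in that subset, every vector close to the image of $f$ is attained exactly by a control close to $f$.
\end{theorem}

\subsection{Historical background}
Integral overdetermination is a classical device in inverse problems \cite{POV}. It was applied to the KdV equation by Faminskii \cite{Fa1,Fa2} and to the Kawahara equation in \cite{CS,CSG}. In these four papers one condition yields one unknown function of time, and the remaining data are given.

The closest result we know on recovering both factors of a source is due to Rundell and Zhang \cite{RZ}. For the linear heat equation in a disc, with zero initial and boundary data and a step function as input, they use the flux at two boundary points for all $t>0$. Unknown initial states have been recovered together with a coefficient by Feizmohammadi \cite{Fe}, and together with a source, for fractional diffusion, by Janno \cite{Ja}. These are also linear problems.

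That a nonlinearity can help in an inverse problem was shown by Kurylev, Lassas and Uhlmann \cite{KLU}. Tzou \cite{Tz} obtained a result of this kind with observations at a single point. These works use infinitely many known sources, while Theorem \ref{main1} uses one unknown source.

In finite dimensions, observability is analysed through Lie derivatives of the output \cite{HK}. Sussmann \cite{Su} proved that a generic input distinguishes all distinguishable states of an analytic system, and Coron \cite{Co} studied the linearization along generic trajectories. The use of an irregular input to separate the terms of an identity is familiar from Mattingly and Pardoux \cite{MP} and from the observable noises of Kuksin, Nersesyan and Shirikyan \cite{KNS}. Our Lemma \ref{rough} is an elementary version of that idea. Rough inputs also appear in the recent work \cite{BHOT} on identification from one experiment.

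The generation of new directions by a quadratic term goes back, for PDEs, to Agrachev and Sarychev \cite{AS}. Ahamed and Mondal \cite{AM} applied it to the periodic Kawahara equation with trigonometric profiles. Buffe, Duca and Parada introduced Stone--Weierstrass arguments into this method \cite{BDP1} and constructed localized saturating families \cite{BDP2}. Those papers obtain global approximate controllability from several suitably chosen profiles. Theorem \ref{main3} has a local conclusion, but it needs one profile, which is arbitrary.

\subsection{Heuristic and outline of the article}
Regard two systems as one system on two copies of $\Omega$. If a functional of the state is constant in time and the input is nowhere smooth, then the derivatives of the functional along the drift and along $g$ vanish separately. Iterating, its derivative vanishes along every function generated from $g$ by the product $h*k=(hk)'$.

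We show that these functions include $(g^2B(g',gg''))'$ for every smooth $B$. This allows us to localize to finitely many intervals, on which $g$ repeats itself up to an affine change of variables. On those intervals we generate all powers of $u$, and this forces the two solutions to coincide on an open set. Unique continuation does the rest.

When the inputs may differ, the first condition expresses $f_1-f_2$ as a nonlocal feedback, which perturbs the product $*$ by a term of rank one. The product satisfies an identity of degree four. Combined with the second condition, this identity forces the perturbation to vanish.

Section \ref{S2} contains the analytic preliminaries and Section \ref{S3} the algebraic lemmas. The main results are proved in Section \ref{S4}. Section \ref{S5} discusses the hypotheses.

\section{Preliminaries}\label{S2}

From now on $L=\beta\partial_x^3-\partial_x^5$. If $u$ solves \eqref{K}, then $w=u+\alpha$ solves
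\begin{equation}\label{W}
w_t+Lw+ww_x=f(t)g(x).
\end{equation}
We shall use Kato's identity \cite{Kato}. If $v_t+Lv=F$ and $\chi=\chi(x)$ is a weight for which no boundary terms arise, then
\begin{equation}\label{kato}
\begin{split}
\frac d{dt}\int\chi v^2+5\int\chi'v_{xx}^2={}&\int(5\chi'''-3\beta\chi')v_x^2\\&+\int(\beta\chi'''-\chi^{(5)})v^2+2\int\chi vF .
\end{split}
\end{equation}
For rough $v$ we apply it after mollifying in $x$.

\subsection{Overview of the well-posedness results}
Let $H^s_\varepsilon=\{v:e^{\varepsilon x}v\in H^s(\R^+)\}$ and $Z=C([0,T];H^0_\varepsilon)\cap L^2(0,T;H^2_\varepsilon)$. The next statement is standard; see \cite{SF} for the theory in weighted spaces. We recall the argument.

\begin{proposition}\label{wp}
For $u_0,g\in H^0_\varepsilon$ and $f\in L^1(0,T)$, problem \eqref{K}, \eqref{BC} has a unique mild solution $u\in Z$. The map $f\mapsto u$ is $C^1$, and
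\begin{equation}\label{dS}
d\mathcal S(f)\dot f=\int_0^T\dot f(t)\,\mathcal U(T,t)g\,dt .
\end{equation}
Here $\mathcal U$ is the strongly continuous evolution operator on $H^0_\varepsilon$ of
\[
z_t+Lz+(wz)_x=0,\qquad z(t,0)=z_x(t,0)=0,\qquad w=u+\alpha.
\]
\end{proposition}

\begin{proof}
The operator $L_\varepsilon=e^{\varepsilon x}(\alpha\partial_x+L)e^{-\varepsilon x}$, with domain $H^5\cap H^2_0$, satisfies
\[
\langle L_\varepsilon v,v\rangle\ge\varepsilon\|v''\|_{L^2}^2-C\|v\|_{L^2}^2 .
\]
So does its adjoint, whose domain is $H^5\cap H^3_0$. By the Lumer--Phillips theorem, the linear problem with source $F$ has a solution with $\|u\|_Z\le C(\|u_0\|_{H^0_\varepsilon}+\|F\|_{L^1H^0_\varepsilon})$. Also
\[
\|(uv)_x\|_{L^1H^0_\varepsilon}\le CT^{1/2}\|u\|_Z\|v\|_Z .
\]
A contraction argument solves the nonlinear and the linearized problems on short intervals, with $C^1$ dependence on the data.

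The unweighted energy inequality bounds $\|u(t)\|_{L^2}$. With $v=e^{\varepsilon x}u$, the cubic term in the weighted energy estimate is at most $C\|u\|_{L^2}\|v\|_{L^2}\|v\|_{L^\infty}$. It is absorbed by $\varepsilon\|v''\|_{L^2}^2+C\|v\|_{L^2}^2$, so the solution is global. Formula \eqref{dS} is Duhamel's formula for the linearized problem.
\end{proof}

\begin{lemma}\label{smooth}
Let $\Omega=\R^+$, $g\in C_c^\infty(\R^+)$ and $f\in L^1(0,T)$. Every solution $u\in L^2(0,T;H^1_\varepsilon)$ of \eqref{K} belongs to $C((0,T);C^\infty(\R^+))$, whatever its boundary values.
\end{lemma}

\begin{proof}
Suppose that $e^{\varepsilon x}u\in L^2_{loc}(0,T;H^s(\delta,\infty))$ for all $\delta>0$ and some integer $s\ge1$. Then $v=\partial_x^{s-1}u$ solves $v_t+Lv=F$ with $e^{\varepsilon x}F\in L^1_{loc}(0,T;L^2(\delta,\infty))$, since $H^s$ is an algebra.

Apply \eqref{kato} with a cutoff in time and a nondecreasing $\chi$ that vanishes near $0$ and equals $e^{2\varepsilon x}$ for $x\ge\delta$. It gives
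\[
e^{\varepsilon x}v\in L^\infty_{loc}(0,T;L^2(\delta,\infty))\cap L^2_{loc}(0,T;H^2(\delta,\infty)).
\]
So $s$ can be replaced by $s+1$. By induction all $x$-derivatives of $u$ are locally bounded, and the equation gives their continuity in time.
\end{proof}

\subsection{Unique continuation and generic inputs}
In this subsection $I\subset(0,T)$ and $J\subset\wt J\subset\R$ are nonempty open intervals. We use the following special case of a theorem of Saut and Scheurer \cite{SS}.

\begin{theorem}\label{UC}
Let $z\in L^2_{loc}(I;H^5_{loc}(\wt J))$ solve $z_t+Lz+V_1z_x+V_0z=0$, with $V_0,V_1$ locally bounded. If $z=0$ on $I\times J$, then $z=0$ on $I\times\wt J$.
\end{theorem}

\begin{lemma}\label{UCweak}
Let $V\in C(I;C^\infty(\wt J))$, and let $\psi\in L^2_{loc}(I\times\wt J)$ solve $\psi_t+L\psi+V\psi_x=0$. If $\psi=0$ on $I\times J$, then $\psi=0$ on $I\times\wt J$.
\end{lemma}

\begin{proof}
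Suppose that $\psi\in L^2_{loc}H^s_{loc}$ for an integer $s\ge0$. Let $v=\partial_x^{s-1}\psi$; for $s=0$ this means the primitive that vanishes on $I\times J$. Then $v\in L^2_{loc}H^1_{loc}$ and $v_t+Lv\in L^2_{loc}$.

Choose $\chi\in C_c^\infty(\wt J)$ with $\chi'\ge0$ outside a compact subset of $J$, and $\chi'\ge1$ on a given compact subset of $\wt J\setminus J$. Integrating \eqref{kato} against a nonnegative cutoff in time gives $v\in L^2_{loc}H^2_{loc}$, because $v$ vanishes near the set where $\chi'<0$. Hence $\psi\in L^2_{loc}H^{s+1}_{loc}$. After five steps Theorem \ref{UC} applies.
\end{proof}

We also need unique continuation in the presence of an unknown source.

\begin{definition}\label{defG}
The set $\cG$ consists of the nowhere smooth $f\in L^1(0,T)$ with the following property. For all $I,J,\wt J$ as above, all $\beta\in\R$, $G\in C^\infty(\wt J)$ and $z,V\in C(I;C^\infty(\wt J))$, the conditions
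\begin{equation}\label{src}
z_t+Lz+(Vz)_x=f(t)G(x)\ \text{ in }I\times\wt J,\qquad z=0\ \text{ on }I\times J
\end{equation}
imply $G=0$.
\end{definition}

\begin{proposition}\label{generic}
Let $1\le p<\infty$, and let $\Gamma\subset\R$ be a closed set containing $0$ and some $\kappa\ne0$. Then $\cG$ contains a dense $G_\delta$ subset of the complete metric space $L^p(0,T;\Gamma)$.
\end{proposition}

\begin{proof}
Fix bounded intervals $I,J,\wt J$ with rational endpoints, and an integer $R\ge1$. Let $\mathcal B$ be the set of $f$ for which \eqref{src} has a solution with
\[
|\beta|,\ \|G\|_{W^{10,\infty}},\ \|z\|_{L^\infty W^{10,\infty}},\ \|V\|_{L^\infty W^{10,\infty}}\le R,\qquad\|G\|_{L^\infty}\ge1/R .
\]
Let $\mathcal B'$ be the closed set of $f$ that are $R$-Lipschitz on $I$. These countably many sets cover the complement of $\cG$.

The set $\mathcal B$ is closed. Indeed, if $f_n\to f$, the equation shows that the corresponding $z_n$ are equicontinuous. Along a subsequence $\beta_n$ converges, $z_n$ and $G_n$ converge uniformly, and $V_n$ converges weakly-$*$. The limit satisfies \eqref{src} and the same bounds.

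Now take any $f$ and $t_0\in I$. Modify $f$ so that it equals $0,\kappa,0$ on the intervals $(t_0-\tau,t_0)$, $(t_0,t_0+\tau)$, $(t_0+\tau,t_0+2\tau)$, respectively. The resulting $f_\tau$ tends to $f$ as $\tau\to0$, and $f_\tau\notin\mathcal B'$.

Suppose that $f_\tau\in\mathcal B$. Theorem \ref{UC}, applied on the two outer intervals, gives $z(t_0)=z(t_0+\tau)=0$. On the middle interval the equation gives $\|z(t)\|_{W^{5,\infty}}\le C\tau$, with $C=C(R,\kappa)$. Integrating the equation over that interval, we get
\[
|\kappa|\,\tau\,\|G\|_{L^\infty}\le C\tau^2,
\]
which is impossible for small $\tau$. So $\mathcal B$ and $\mathcal B'$ are nowhere dense, and Baire's theorem concludes the proof.
\end{proof}

\section{Key lemmas}\label{S3}

In this section $M$ is either $\Omega$ or a disjoint union $\Omega_1\sqcup\Omega_2$ of two copies of $\Omega$. The coefficient $\beta$ is constant on each component, and $g\in C^\infty(M)$. The space $C^\infty(M)$ carries the topology of locally uniform convergence of all derivatives.

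A \emph{local field} is a map $w\mapsto P(x,w,w',\dots,w^{(k)})$ of $C^\infty(M)$ into itself, where $P$ is a polynomial in $w,\dots,w^{(k)}$ with coefficients smooth in $x$. If the coefficients have compact support, $\int_MP\,dx$ is a \emph{local functional}. An example is
\[
\Phi_\rho(w)=\int_M\rho w\,dx,\qquad\rho\in C_c^\infty(M).
\]
Let $\cF$ be the algebra generated by the local functionals. A \emph{field} is a finite sum of local fields multiplied by elements of $\cF$. A field $Y$ acts on $\cF$ by $Y\Phi(w)=d\Phi(w)Y(w)$, and the commutator of two fields is a field.

We write $D_h$ for the constant field $w\mapsto h$, and we set
\[
X(w)=-Lw-ww',\qquad A_h(w)=Lh+(hw)',\qquad h*k=(hk)'.
\]
A direct computation gives
\begin{equation}\label{br}
[X,D_h]=A_h,\qquad[D_k,A_h]=D_{h*k}.
\end{equation}

Let $Y$ be a field, and let $w\in C((0,T);C^\infty(M))$ solve $w_t=Y(w)+f(t)g$. We evaluate functionals along $w$ in one of two ways.
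\begin{itemize}
\item[(A)] $\ell_t(\Phi)=\Phi(w(t))$.
\item[(B)] $Y=X$ and $\ell_t(\Phi)=d\Phi(w(t))\theta(t)$, where $\theta$ is weakly continuous with values in $H^{-1}_{loc}(M)$ and solves $\theta_t+L\theta+(w\theta)_x=0$.
\end{itemize}
Definition (B) makes sense because $d\Phi(w)$ is given by a test function. In both cases $t\mapsto\ell_t(\Phi)$ is locally absolutely continuous, and
\begin{equation}\label{chain}
\frac d{dt}\ell_t(\Phi)=\ell_t(Y\Phi)+f(t)\,\ell_t(D_g\Phi)\qquad\text{a.e.}
\end{equation}
In case (B) this follows from $\theta_t=dX(w)\theta$ and the symmetry of $d^2\Phi$.

Define
\[
\cI=\{\Phi\in\cF:\ell_t(\Phi)\text{ is constant in }t\},\qquad
\cI_0=\{\Phi\in\cF:\ell_t(\Phi)\equiv0\},
\]
and let $\fL$ be the set of fields that map $\cI$ into $\cI_0$. Since $\cI_0\subset\cI$, the set $\fL$ is a Lie algebra. The subspace $\{h:D_h\in\fL\}$ is closed in $C^\infty(M)$.

\begin{lemma}\label{rough}
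If $f$ is nowhere smooth, then $Y\in\fL$ and $D_g\in\fL$.
\end{lemma}

\begin{proof}
Let $\Phi\in\cI$, and suppose that $\ell_t(D_g\Phi)\ne0$ on an interval $I$. By \eqref{chain},
\[
f=-\ell_t(Y\Phi)/\ell_t(D_g\Phi)\qquad\text{a.e. on }I.
\]
If $\ell_t(\Psi)$ is $C^k$ on $I$ for every $\Psi\in\cF$, then so is $f$. By \eqref{chain}, every $\ell_t(\Psi)$ is then $C^{k+1}$. Starting from $k=0$ we find that $f$ is smooth on $I$, a contradiction. Hence $\ell_t(D_g\Phi)\equiv0$, and \eqref{chain} gives $\ell_t(Y\Phi)\equiv0$.
\end{proof}

Let $\cH(g)$ be the smallest closed subspace of $C^\infty(M)$ that contains $g$ and is stable under $*$. Let $\fa(g)$ be the smallest closed subspace that contains $\cH(g)$ and is stable under the bracket $\{h,k\}=hk'-h'k$. Put
\[
\pi=(g',gg''):M\to\R^2 .
\]

\begin{lemma}\label{sat}
For every $B\in C^\infty(\R^2)$ we have $gB(\pi)\in\fa(g)$ and $(g^2B(\pi))'\in\cH(g)$.
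\end{lemma}

\begin{proof}
We have
\begin{equation}\label{rep}
v_1*(v_2*h)-v_2*(v_1*h)=\{v_1,v_2\}*h .
\end{equation}
So the functions $v$ with $v*\cH(g)\subset\cH(g)$ form a closed Lie algebra. It contains $\cH(g)$, hence $\fa(g)$. In particular $v*g\in\cH(g)$ for all $v\in\fa(g)$. The identities
\[
2g'v=v*g-\{g,v\},\qquad gg''v=\{g,g'v\}-g'\{g,v\}
\]
now show that $\fa(g)$ is stable under multiplication by $g'$ and by $gg''$. Thus $gB(\pi)\in\fa(g)$ for every polynomial $B$, and by density for every smooth $B$. Finally, $(g^2B(\pi))'=(gB(\pi))*g$.
\end{proof}

The map $\pi$ need not be injective. The next lemma describes its fibers. Let $K\subset M$ consist of one compact interval in each component.

\begin{lemma}\label{sheets}
Let $O\subset K$ be a nonempty open subset of $M$ on which $gg''\ne0$. There are an open interval $J\subset O$ and affine maps
\[
\phi_i(y)=\lambda_iy+a_i,\qquad\lambda_i\ne0,\qquad i=1,\dots,n,
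\]
each sending $J$ into one component of $K$, with disjoint images and $\phi_1=\mathrm{id}$, such that:
\begin{itemize}
\item[(a)] for $y\in J$, the $\phi_i(y)$ are exactly the points $x\in K$ with $\pi(x)=\pi(y)$;
\item[(b)] $g\circ\phi_i=\lambda_ig$ on $J$;
\item[(c)] for every $\zeta\in C_c^\infty(J)$ there is $B\in C^\infty(\R^2)$ such that $B(\pi)$ equals $\zeta\circ\phi_i^{-1}$ on each $\phi_i(J)$ and vanishes on the rest of $K$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $g'(O)$ is open. By Sard's theorem it contains a regular value of $g'|_K$ that is not taken on $\partial K$. Let $\Sigma$ be a small open interval around that value. Then $K\cap\{g'\in\Sigma\}$ is a finite union of disjoint \emph{branches} $J_i$, each mapped diffeomorphically onto $\Sigma$ by $g'$, and one of them, $J_1$, lies in $O$.

Write $gg''=r_i(g')$ on $J_i$. After replacing $\Sigma$ by a subinterval finitely many times, each $r_i-r_1$ vanishes either everywhere or nowhere. Keep the branches of the first kind, and put $J=J_1$ and $\phi_i=(g'|_{J_i})^{-1}\circ g'$. This gives (a).

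Differentiating $g'(\phi_i)=g'$ gives $g''(\phi_i)\phi_i'=g''$. Together with $(gg'')(\phi_i)=gg''\ne0$, this yields $g(\phi_i)=\phi_i'g$. Differentiating the last identity gives $\phi_i''g=0$. So $\phi_i$ is affine and (b) holds.

For (c), take $B(s,r)=\zeta\big((g'|_J)^{-1}(s)\big)\,\chi(r-r_1(s))$, extended by zero, where $\chi$ is smooth, $\chi(0)=1$ and $\supp\chi$ is small enough.
\end{proof}

We call the intervals $\phi_i(J)$ \emph{sheets}. On them we use the unknowns
\[
U_i(y)=\lambda_i^{-1}w(\phi_i(y)),\qquad y\in J.
\]
Let $\beta_{(i)}$ be the value of $\beta$ on the $i$-th sheet. In these unknowns $X$ reads
\begin{equation}\label{XU}
XU_i=-L_iU_i-U_iU_i',\qquad L_i=\beta_{(i)}\lambda_i^{-3}\partial_y^3-\lambda_i^{-5}\partial_y^5 .
\end{equation}

Let $\mathcal D_0$ be the space of $h\in C_c^\infty(J)$ with $\int h=0$. Each such $h$ is of the form $(g^2\zeta)'$ with $\zeta\in C_c^\infty(J)$. By Lemmas \ref{sat} and \ref{sheets} there is $h^\sharp\in\cH(g)$ with
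\begin{equation}\label{sharp}
h^\sharp\circ\phi_i=\lambda_ih\ \text{ for all }i,\qquad h^\sharp=0\ \text{ on the rest of }K.
\end{equation}

Given a weight $\rho\in C_c^\infty(M)$ supported in $K$, put $c_i=|\lambda_i|^3\rho'\circ\phi_i$. Consider tuples $P=(P_1,\dots,P_n)$, where $P_i$ is a polynomial in $U_i,U_i',\dots$ with coefficients in $C^\infty(J)$. For $\zeta\in C_c^\infty(J)$ set
\begin{equation}\label{PhiP}
\Phi[\zeta,P]=\sum_{i=1}^n\int_J\zeta\,c_i\,P_i\,dy\in\cF .
\end{equation}
We write $U$ for the tuple $(U_1,\dots,U_n)$.

For $h\in C^\infty(J)$, let $X$, $D_h$ and $A_h$ act on tuples as the $C^\infty(J)$-linear derivations that commute with $\partial_y$ and are given by \eqref{XU} and
\[
D_hU_i=h,\qquad A_hU_i=L_ih+(hU_i)'.
\]
Then $X\Phi[\zeta,P]=\Phi[\zeta,XP]$. Given $\zeta$ and $h$, we can choose $h_0\in\mathcal D_0$ equal to $h$ near $\supp\zeta$, and then
\begin{equation}\label{transfer}
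D_{h_0^\sharp}\Phi[\zeta,P]=\Phi[\zeta,D_hP],\qquad A_{h_0^\sharp}\Phi[\zeta,P]=\Phi[\zeta,A_hP].
\end{equation}

Each $L_i$ annihilates $1$, $y$ and $y^2$. Therefore the derivations
\[
E=A_y-yA_1,\qquad N=A_{y^2}-2yA_y+y^2A_1
\]
satisfy
\begin{equation}\label{EN}
EU_i^{(k)}=(k+1)U_i^{(k)},\qquad NU_i^{(k)}=k(k+1)U_i^{(k-1)},
\end{equation}
where $NU_i=0$. They allow us to pass from one linear functional to all powers of the solution.

\begin{lemma}\label{moments}
Assume that $Y=X$, that $f$ is nowhere smooth, and that $\Phi_\rho\in\cI$, with $\supp\rho\subset K$. Take sheets as in Lemma \ref{sheets}, and let
\[
S=\{i:\lambda_i=1,\ \beta_{(i)}=\beta_{(1)}\}.
\]
Then, for all integers $k\ge0$ and all $\zeta\in C_c^\infty(J)$,
\[
\sum_{i\in S}\int_J\zeta\,(\rho'\circ\phi_i)\,U_i^k\,dy\in\cI_0 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{rough} and \eqref{br}, $X\in\fL$, and $D_h,A_h\in\fL$ for all $h\in\cH(g)$.

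Let $\mathcal W$ be the closed space of smooth $\eta$ supported in $K$ with $\Phi_\eta\in\cI$. Since $A_h\Phi_\eta+\Phi_{h\eta'}$ is a constant, $\mathcal W$ is stable under $h\partial_x$ for $h\in\cH(g)$. Taking commutators and limits, it is stable under $v\partial_x$ for all $v\in\fa(g)$. By Lemma \ref{sat}, $gB(\pi)\rho'\in\mathcal W$. With $B$ as in Lemma \ref{sheets}(c), a change of variables turns this into $\Phi[g\zeta,U]\in\cI$.

Let $\cP$ be the set of tuples $P$ such that $\Phi[\zeta,P]\in\cI$ for all $\zeta\in C_c^\infty(J)$. Since $g\ne0$ on $J$, we have shown that $U\in\cP$. The set $\cP$ is a $C^\infty(J)$-module. It is stable under $X$ and, by \eqref{transfer}, under every $A_h$. So it is stable under $E$ and $N$.

Suppose that $(m_iU_i^k)_i\in\cP$, with $k\ge1$ and constants $m_i$. Applying $X$, we see that $\cP$ contains the sum of the three tuples
\[
(m_iU_i^kU_i')_i,\qquad(m_i\beta_{(i)}\lambda_i^{-3}U_i^{k-1}U_i''')_i,\qquad(-m_i\lambda_i^{-5}U_i^{k-1}U_i^{(5)})_i .
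\]
By \eqref{EN} they lie in the eigenspaces of $E$ for the distinct eigenvalues $k+2$, $k+3$, $k+5$. Hence each of them belongs to $\cP$.

Applying $N$ to the first tuple gives $(m_iU_i^{k+1})_i\in\cP$. When $k=1$, applying $N^3$ to the second and $N^5$ to the third gives
\[
(m_i\beta_{(i)}\lambda_i^{-3}U_i)_i\in\cP,\qquad(m_i\lambda_i^{-5}U_i)_i\in\cP .
\]
By induction, $\big(Q(\lambda_i^{-5},\beta_{(i)}\lambda_i^{-3})\,U_i^{k+1}\big)_i\in\cP$ for every polynomial $Q$ and every $k\ge0$. Choose $Q$ so that this coefficient is $1$ for $i\in S$ and $0$ otherwise. Then apply the first identity of \eqref{transfer} with $h=1$.
\end{proof}

The last lemma will serve to discard nonlocal terms.

\begin{lemma}\label{rank}
A linear differential operator on $J$ with smooth coefficients that maps $\mathcal D_0$ into a finite dimensional space is zero.
\end{lemma}

\begin{proof}
Otherwise one of its coefficients is nonzero on some interval. Take infinitely many disjoint subintervals of it. Each supports an element of $\mathcal D_0$ with nonzero image, since finitely many derivatives at a point can be prescribed freely. These images have disjoint supports, so they are linearly independent.
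\end{proof}

\section{Identification and control results}\label{S4}

When two systems are given we take $M=\Omega_1\sqcup\Omega_2$, and we set $w=u_j+\alpha_j$, $g=g_j$ and $\beta=\beta_j$ on $\Omega_j$.

We shall use the following consequence of square integrability.
\begin{itemize}
\item[(P)] If two different translates of an $L^2$ function agree on an unbounded interval, then both vanish on that interval.
\end{itemize}

\subsection{Known input}
With the notation of Lemma \ref{moments}, define for $i\ne j$ in $S$ the relatively closed set
\[
Z_{ij}=\{(t,y)\in(0,T)\times J:\ U_i(t,y)=U_j(t,y)\}.
\]
The translations $\phi_i$ and $\phi_j$, and with them $U_i$ and $U_j$, extend to the unbounded interval $\wt J=(\Omega-a_i)\cap(\Omega-a_j)$.

\begin{lemma}\label{match}
Let $w$ solve \eqref{W} on $M$, with $g\in L^2(M)$. Assume that $f\in\cG$ or that $g$ is real analytic. If $Z_{ij}$ contains an open rectangle $I\times J'$, then
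\[
g\circ\phi_i=g\circ\phi_j\ \text{ on }\wt J,\qquad U_i=U_j\ \text{ on }I\times\wt J.
\]
In particular, $Z_{ij}$ is nowhere dense if the sheets $i$ and $j$ lie in the same component of $M$.
\end{lemma}

\begin{proof}
The function $z=U_i-U_j$ satisfies \eqref{src}, with $J'$ in place of $J$, $V=(U_i+U_j)/2$ and $G=g\circ\phi_i-g\circ\phi_j$. If $f\in\cG$, then $G=0$ by definition. If $g$ is analytic, then $G=0$ because $G$ vanishes on $J$ by Lemma \ref{sheets}(b). Theorem \ref{UC} now gives $z=0$. If the two sheets lie in the same component, (P) contradicts the fact that $g\ne0$ on the sheets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $\rho=\omega_1$ on $\Omega_1$ and $\rho=-\omega_2$ on $\Omega_2$. We use evaluation (A) with $Y=X$. By hypothesis $\Phi_\rho\in\cI$.

The open set $\{gg''\rho'\ne0\}$ is dense in $\{g''\rho'\neq0\}$, so it is not empty. Let $O$ be any nonempty open subset of it. Take $K\supset\supp\rho$ and apply Lemma \ref{sheets}. The argument that follows is symmetric in the two systems, so we assume that $J\subset\Omega_1$.

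Lemma \ref{moments} gives $\sum_{i\in S}\rho'(\phi_i(y))U_i(t,y)^k=0$ for all $k\ge0$ and all $(t,y)\in(0,T)\times J$. By polynomial interpolation,
\begin{equation}\label{cancel}
\sum_{i\in S,\ U_i(t,y)=U_1(t,y)}\rho'(\phi_i(y))=0 .
\end{equation}
By Lemma \ref{match}, there is a dense open set of points $(t,y)$ at which distinct sheets of $S$ in the same component carry distinct values $U_i$. Since $\rho'(y)\ne0$, at such a point the sum \eqref{cancel} has exactly two terms: $i=1$ and one sheet $j$ in $\Omega_2$. Thus the finitely many closed sets $Z_{1j}$, with sheet $j$ in $\Omega_2$, cover $(0,T)\times J$.

If $Z_{1j}$ has an interior point, Lemma \ref{match} gives $g_1=g_2(\cdot+a_j)$ on $\Omega_{a_j}$. By (P) this can happen for only one $j$. The other sets are nowhere dense, so that one set $Z_{1j}$ is all of $(0,T)\times J$.

Put $a=a_j$. Since $j\in S$, we have $\beta_1=\beta_2$. Lemma \ref{match} gives
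\[
g_1=g_2(\cdot+a),\qquad u_1+\alpha_1=u_2(\cdot,\cdot+a)+\alpha_2\qquad\text{on }(0,T)\times\Omega_a .
\]
The interval $\Omega_a$ is unbounded and $u_1(t),u_2(t)\in L^2$, so $\alpha_1=\alpha_2$. Hence the systems agree up to the translation $a$. Moreover, \eqref{cancel} gives
\begin{equation}\label{weights}
\omega_1'=\omega_2'(\cdot+a)\ne0\qquad\text{on }J .
\end{equation}

The intervals $\Omega_a$ are nested. So by (P) there is only one $a$ such that $g_1=g_2(\cdot+a)\not\equiv0$ on $\Omega_a$, and this number does not depend on $O$. Since $O$ was arbitrary in either component, \eqref{weights} and continuity give $g_1''\omega_1'=(g_2''\omega_2')(\cdot+a)$. If $g_1=g_2$, then (P) forces $a=0$.
\end{proof}

\subsection{Unknown input}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $e=g_1$ on $\Omega_1$ and $e=0$ on $\Omega_2$. Set
\[
\kappa=\int g_1\omega_1,\qquad\sigma_j=\wt\omega_j-\kappa^{-1}\Big(\int g_1\wt\omega_1\Big)\omega_j .
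\]
Define two weights on $M$: let $\rho_0=\omega_1$ and $\rho=\sigma_1$ on $\Omega_1$, and $\rho_0=-\omega_2$ and $\rho=-\sigma_2$ on $\Omega_2$. Then
\begin{equation}\label{orth}
\int_M\rho\,e\,dx=0,\qquad\int_{\Omega_1}\Theta\,\rho'\,dx\ne0,
\end{equation}
the second relation being \eqref{H2}. Let $K=K_1\sqcup K_2$ contain the supports of $\rho_0$ and $\rho$ in its interior.

We use evaluation (A). By \eqref{two}, $\Phi_{\rho_0},\Phi_\rho\in\cI$. Since $\ell_t$ is multiplicative, $\fL$ is an $\cF$-module, and it contains the product of any field with an element of $\cI_0$.

\medskip
\noindent\textbf{Step 1.} \emph{The feedback.}
Differentiating $\Phi_{\rho_0}(w(t))$ and using \eqref{H1}, we find
\begin{equation}\label{feedback}
f_1(t)-f_2(t)=q(w(t)),\qquad q:=-\kappa^{-1}X\Phi_{\rho_0}\in\cF .
\end{equation}
So assertion (i) amounts to $q\in\cI_0$.

Put $\wt X=X+qD_e$. By \eqref{feedback}, $w_t=Y(w)+f_1g$ with $Y=\wt X-qD_g$. Lemma \ref{rough} gives $Y,D_g\in\fL$, and therefore $\wt X\in\fL$.

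The functional $q$ has degree two, so $\gamma(h,k)=D_kD_hq$ is a real bilinear form. By \eqref{br},
\begin{equation}\label{br2}
[\wt X,D_h]=A_h-(D_hq)D_e,\qquad[D_k,[\wt X,D_h]]=D_{h\diamond k},
\end{equation}
where
\[
h\diamond k:=h*k-\gamma(h,k)\,e .
\]
Let $\cK$ be the smallest subspace of $C^\infty(M)$ that contains $g$ and is stable under $\diamond$. Then $D_h\in\fL$ for all $h\in\cK$. Applying $D_{h\diamond k}$ to $\Phi_\rho$ and using \eqref{orth}, we obtain
\begin{equation}\label{pair}
\int_M\rho'hk\,dx=0\qquad\text{for all }h,k\in\cK .
\end{equation}
On $\Omega_2$ the products $*$ and $\diamond$ coincide. On $\Omega_1$ they differ by a multiple of $g_1$. Hence the restrictions to $\Omega_1$ of the elements of $\cK$ form a dense subspace of $\cH(g_1)$.

\medskip
\noindent\textbf{Step 2.} \emph{Choice of the sheets.}
By \eqref{orth} and the change of variables $s=g'(x)$,
\[
\int_\R s^mF(s)\,ds\ne0,\qquad F(s)=\sum_{x\in K_1,\ g'(x)=s}\big(\sgn(gg'')\,|g|^3\rho'\big)(x).
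\]
By Sard's theorem, $F\ne0$ at some regular value of $g'|_{K_1}$ that is not taken on $\partial K_1$. Near that value $F$ is continuous. As in the proof of Lemma \ref{sheets}, we can pass to an interval $\Sigma$ on which $F\ne0$, over which $K_1$ splits into finitely many branches, and on which any two of the functions $0,r_1,r_2,\dots$ agree everywhere or nowhere.

Group together the branches with the same $r_i$. Some group with $r_i\ne0$ makes a nonzero contribution to $F$ on a subinterval of $\Sigma$. A branch of that group therefore contains an open interval $O\subset K_1$ such that
\[
(gg'')(y)\ne0,\qquad\sum_{x\in K_1,\ \pi(x)=\pi(y)}|g(x)|^3\rho'(x)\ne0\qquad\text{for }y\in O.
\]

Apply Lemma \ref{sheets} on $M$ with this $O$, and use the notation \eqref{sharp}--\eqref{EN} with the weight $\rho$. Let $S_1$ be the set of sheets lying in $\Omega_1$. By parts (a) and (b) of that lemma,
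\[
C:=\sum_{i\in S_1}c_i\ne0\qquad\text{at every point of }J.
\]

We claim that
\begin{equation}\label{vertical}
k\in\cK,\quad k=0\text{ on }\Omega_2\qquad\Longrightarrow\qquad Ck\text{ is constant on }J.
\end{equation}
The relations $k\circ\phi_i=\lambda_ik$, $i\in S_1$, hold for $k=g_1$ and are preserved by $*$. So they hold on all of $\cH(g_1)$. If $k$ is as in \eqref{vertical}, then \eqref{pair} and density give $\int_{\Omega_1}\rho'hk=0$ for all $h\in\cH(g_1)$. Take for $h$ the restriction to $\Omega_1$ of $\zeta^\sharp$, with $\zeta\in\mathcal D_0$. We get $\int_JCk\,\zeta\,dy=0$, which proves the claim.

\medskip
\noindent\textbf{Step 3.} \emph{The form $\gamma$ vanishes on $\cK$.}
For any smooth $h_1,h_2,h_3,h$, put $\Lambda h=h_3*(h_1*h)-h_1*(h_3*h)$. Then
\begin{equation}\label{tortken}
(h_1*h_2)*(h_3*h)-(h_3*h_2)*(h_1*h)-h_2*\Lambda h+(\Lambda h_2)*h=0 .
\end{equation}
This is Dzhumadil'daev's Tortken identity \cite{Dz}. To check it, let $W=h_1'h_3-h_1h_3'$, so that $\Lambda h=(Wh)'$ by \eqref{rep}. Expanding gives
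\[
(h_1h_2)'(h_3h)'-(h_3h_2)'(h_1h)'=W(h_2h'-h_2'h)=h_2\,\Lambda h-(\Lambda h_2)\,h,
\]
and \eqref{tortken} follows by differentiation.

Fix $h_1,h_2,h_3\in\cK$. For $h\in\cK$, let $\mathcal R(h)$ be the left side of \eqref{tortken} with every product $*$, including those in $\Lambda$, replaced by $\diamond$. Then $\mathcal R(h)\in\cK$, and $\mathcal R(h)=0$ on $\Omega_2$. By \eqref{vertical}, $\mathcal R(h)|_J$ is a multiple of $1/C$.

Now expand each $\diamond$ in $\mathcal R(h)$. A term in which $h$ occurs inside an argument of $\gamma$ is a scalar multiple of a function independent of $h$. These terms therefore stay in a fixed finite dimensional space. By \eqref{tortken}, the other terms add up to
\begin{equation}\label{op}
e*(v*h)+v_0*h,\qquad v=\gamma(h_3,h_2)h_1-\gamma(h_1,h_2)h_3,
\end{equation}
where $v_0$ is the change in $\Lambda h_2$ caused by replacing $*$ with $\diamond$. The functions $v$ and $v_0$ do not depend on $h$.

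So the differential operator \eqref{op}, restricted to $J$, maps $\cK$ into a finite dimensional space. Such a space is closed, and the closure of $\cK|_J$ contains $\mathcal D_0$ by Step 1 and \eqref{sharp}. By Lemma \ref{rank} the operator vanishes on $J$. Its coefficient of $h''$ is $gv$, so
\[
\gamma(h_1,h_2)\,h_3=\gamma(h_3,h_2)\,h_1\qquad\text{on }J.
\]
The space $\cK|_J$ is infinite dimensional. Given $h_1$ and $h_2$, we can thus choose $h_3$ that is not a multiple of $h_1$ on $J$. This gives $\gamma(h_1,h_2)=0$.

It follows that $\cK$ is stable under $*$. Consequently $D_h\in\fL$ for all $h\in\cH(g)$.

\medskip
\noindent\textbf{Step 4.} \emph{The fields $A_{h^\sharp}$ belong to $\fL$.}
By \eqref{orth}, $\wt X\Phi_\rho=X\Phi_\rho$. For $\zeta\in\mathcal D_0$, the functional $D_{\zeta^\sharp}X\Phi_\rho$ therefore belongs to $\cI_0$. It differs by a constant from $\int\rho'\zeta^\sharp w=\Phi[\zeta,U]$. So $\Phi[\zeta,U]\in\cI$ for $\zeta\in\mathcal D_0$.

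For every $\zeta\in C_c^\infty(J)$ we have $D_e\Phi[\zeta,U]=\int_J\zeta\,Cg\,dy$. Let $h\in\mathcal D_0$, and apply $[\wt X,D_{h^\sharp}]\in\fL$ to $\Phi[\zeta,U]$ with $\zeta\in\mathcal D_0$. By \eqref{br2}, for each $t$ the function
\begin{equation}\label{lin}
\sum_ic_i\big(L_ih+(hU_i(t))'\big)-\ell_t(D_{h^\sharp}q)\,Cg
\end{equation}
is constant on $J$. Thus the differential operator $h\mapsto\sum_ic_i(L_ih+(hU_i(t))')$ maps $\mathcal D_0$ into the span of $1$ and $Cg$. By Lemma \ref{rank} it is zero.

Its coefficient of $h'$ is $\sum_ic_iU_i(t)$. Hence $\Phi[\zeta,U]\in\cI_0$ for \emph{all} $\zeta\in C_c^\infty(J)$. Repeating the last computation with these $\zeta$, we see that \eqref{lin} is zero. Since $Cg\ne0$, this gives $D_{h^\sharp}q\in\cI_0$. By \eqref{br2}, $A_{h^\sharp}\in\fL$ for all $h\in\mathcal D_0$.

\medskip
\noindent\textbf{Step 5.} \emph{Conclusion.}
Let $\cP_0$ be the $C^\infty(J)$-module of tuples $P$ with $\Phi[\zeta,P]\in\cI_0$ for all $\zeta\in C_c^\infty(J)$. By Step 4 and \eqref{transfer}, $\cP_0$ is stable under every $A_h$, and hence under $E$. For all $\zeta\in C_c^\infty(J)$,
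\begin{equation}\label{last}
\wt X\Phi[\zeta,U]=\Phi[\zeta,XU]+q\int_J\zeta\,Cg\,dy\in\cI_0 .
\end{equation}
Apply $A_{h^\sharp}$ to \eqref{last}. We find that, at each time, the differential operator $h\mapsto\sum_ic_i(A_hXU)_i$ maps $\mathcal D_0$ into the span of $Cg$. By Lemma \ref{rank} it is zero. Thus $A_hXU\in\cP_0$ for all $h\in C^\infty(J)$, and so $EXU\in\cP_0$.

By \eqref{XU} and \eqref{EN}, $(E-3)(E-4)(E-6)XU=0$. Hence $XU$ is a linear combination of $EXU$, $E^2XU$ and $E^3XU$, and it belongs to $\cP_0$. Now \eqref{last} gives $q\in\cI_0$. By \eqref{feedback}, $f_1=f_2$, which is (i).

By \eqref{H2}, at least one of $g_1''\omega_1'$ and $g_1''\wt\omega_1'$ is not identically zero. Theorem \ref{main2}, applied to the corresponding pair of weights, gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{weights}, one of the bumps $\omega$ satisfies $\omega'=\omega'(\cdot+a)\ne0$ on an interval. By analyticity, $\omega'=\omega'(\cdot+a)$ on the intersection of the supports of $\omega$ and $\omega(\cdot+a)$. Suppose that $a\ne0$. At an endpoint of this intersection, one of the two functions vanishes to infinite order, while the other is analytic and not identically zero. This is impossible, so $a=0$.
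\end{proof}

\subsection{A controllability result}

\begin{proof}[Proof of Theorem \ref{main3}]
Let $f\in\cG\cap L^p(0,T)$. By Proposition \ref{wp} and Lemma \ref{smooth}, $w=u+\alpha$ belongs to $C((0,T);C^\infty(\R^+))$. Let $\psi_T\in L^2(\R^+)$ be orthogonal to the range of $d\mathcal S(f)$. Define $\psi(t)$ by
\[
\langle\psi(t),z\rangle=\int_{\R^+}\psi_T\,\mathcal U(T,t)z\,dx,\qquad z\in H^0_\varepsilon .
\]
Then $\psi$ is weakly continuous on $[0,T]$ with values in $L^2_{loc}$, and $\psi(T)=\psi_T$. By \eqref{dS}, $\langle\psi(t),g\rangle=0$ for all $t$. Duhamel's formula, applied to test functions on $(0,T)\times\R^+$, shows that
\begin{equation}\label{adj}
\psi_t+L\psi+w\psi_x=0 .
\end{equation}
Therefore $\theta=\psi_x$ solves the linearized equation, and we may use evaluation (B) on $M=\R^+$.

Differentiating $\langle\psi,g\rangle=0$ gives $\langle\theta,\beta g''-g''''+gw\rangle=0$. This means that
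\[
\Psi(w):=\int\Big((\beta g''-g'''')w+\tfrac12gw^2\Big)dx\in\cI_0 .
\]
By Lemma \ref{rough}, $D_g\Psi\in\cI_0$. So $\Phi_\rho\in\cI$ for $\rho=g^2$.

Since $g$ is a nonzero test function, there is an interval $O$ on which $gg'g''\ne0$. Take $K\supset\supp g$ and sheets over $J\subset O$. Lemma \ref{moments} gives, for every $t$ and every $k\ge0$,
\[
\sum_{i\in S}(\rho'\circ\phi_i)\,U_i(t)^k\,\big(\theta(t)\circ\phi_i\big)=0\qquad\text{in }\mathcal D'(J).
\]
Multiply the $k$-th identity by the coefficient of $\xi^k$ in $\prod_{j\in S\setminus\{1\}}(\xi-U_j(t,y))$, which is smooth in $y$, and sum over $k$. We obtain
\[
\rho'\prod_{j\in S\setminus\{1\}}(U_1-U_j)\;\theta=0\qquad\text{on }(0,T)\times J.
\]
Here $\rho'\ne0$ on $J$, and the sets $Z_{1j}$ are nowhere dense by Lemma \ref{match}. Hence every subinterval of $(0,T)$ contains an open interval $I$ such that $\theta=0$ on some rectangle $I\times J'$.

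By \eqref{adj}, $\psi$ equals a constant $c$ on this rectangle. Lemma \ref{UCweak}, applied to $\psi-c$, gives $\psi=c$ on $I\times\R^+$. So $\psi_x(t)=0$ for a dense set of times, and by weak continuity $\psi_T$ is constant. Since $\psi_T\in L^2(\R^+)$, it is zero. Thus $d\mathcal S(f)$ has dense range.

It follows that the map onto the $n$ masses has surjective differential at every point of the dense set $\cG\cap L^p(0,T)$. Surjectivity onto $\R^n$ is an open condition, and the last assertion follows from the inverse function theorem.
\end{proof}

\section{Further comments}\label{S5}

\subsection{Comments about the main results}
\begin{itemize}
\item \emph{Some condition on the input is necessary.} For any $h\in C_c^\infty(\Omega)$, the function $u=h$ is a stationary solution with $f\equiv1$ and $g=\alpha h'+Lh+hh'$. Changing $h$ away from the supports of the weights changes neither the measurements nor \eqref{H1}--\eqref{H2}. So the conclusions of Theorems \ref{main1}(ii) and \ref{main2} fail for $f\equiv1$.

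\item \emph{The nonlinearity is necessary.} Drop the term $uu_x$, let $\alpha=\beta=0$, and take $g=h-h^{(5)}$ with $h\in C_c^\infty(\Omega)$. If both weights are orthogonal to $h$, then $(f,u)$ and $(f+e^t,u+e^th)$ give the same measurements, for every $f$. Such weights can satisfy \eqref{H1}--\eqref{H2} as soon as $h$, $g$ and $(g^3g'')'$ are linearly independent. This holds, for instance, if $h=e^x+e^{2x}$ on an interval. So Theorem \ref{main1}(i) is false for the linear equation.

\item \emph{The hypothesis of Theorem \ref{main1}(i) can be read from the data.} If $\int g\omega\ne0$, the bootstrap in Lemma \ref{rough} shows that $f$ is smooth on an interval exactly when the signal $\varphi$ in \eqref{over} is.

\item \emph{Other domains and the KdV equation.} The proof of Theorem \ref{main1}(i) uses nothing at infinity, so that statement also holds on bounded intervals. The proofs of Theorems \ref{main1} and \ref{main2} also apply to the KdV equation, with $L=\partial_x^3$ and $\cG$ defined using this operator.

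\item \emph{The quadratic condition.} The condition $\int u^2\omega\,dx=\varphi$ was proposed in \cite{CSG}. Applying $D_g$ to it produces a linear functional with weight $2g\omega$. So Theorem \ref{main2} holds for quadratic measurements, with $g_j\omega_j$ in place of $\omega_j$ in the nondegeneracy hypothesis and in the conclusion. This is a uniqueness statement. It does not settle the existence question asked in \cite{CSG}.
\end{itemize}

\subsection{Open questions}
Our identification theorems give uniqueness but no stability estimate, and they require the sensors to overlap the source. We do not know whether they extend to all $L^2$ solutions, or whether $\cG$ contains every nowhere smooth input.

Theorem \ref{main3} is local. In its setting $u(T)$ decays exponentially, so not every target in $L^2(\R^+)$ is reached exactly. The following question remains.

\medskip
\noindent\textbf{Question:} \emph{For $g\in C_c^\infty(\R^+)\setminus\{0\}$, are the states reachable from $u_0=0$, in arbitrary time, dense in $L^2(\R^+)$?}

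\end{document}
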